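# How Many Sliding Windows Determine a Drifting Stream?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinder, Vaquet, Komnick and Hammer showed that a drifting distribution process, including its time distribution, is determined by its means over a full system of windows. A stream algorithm maintains only a few sliding windows of fixed lengths. We determine which sets of lengths suffice. On $N$ time slots and $m\ge3$ symbols, two coprime lengths $a<b$ identify almost every process if $N\ge\max\{a+b-1,\,2(a+b)-m-2\}$, and no process otherwise. For binary streams, two lengths other than $\{1,2\}$ never suffice. Three lengths $a,b,c$ without a common factor suffice exactly from the horizon $a+b+c-4$ on. Linear drift is identified at the same horizon unless all lengths are odd. In continuous time, the shortest horizon on which three lengths identify any binary process is $a+b+c$, for almost all triples.

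## 1 Introduction

Algorithms for data streams usually see the underlying distribution through sliding windows. Hinder, Vaquet, Komnick and Hammer [11] made this the basis of a formal model, the *windowed distribution system*. They proved that, under drift and on a finite horizon, the window distributions determine both the time-point distributions $\mathcal D_t$ and the distribution $P_T$ of arrival times.

Their proof uses a rich supply of windows, which can be merged, intersected and subdivided. For a given finite list of windows they propose a reconstruction algorithm and evaluate it numerically, without determining when the solution is unique. We ask this for the lists that algorithms actually produce: *which sliding windows determine the process, and how long must they run?*

The table summarizes the answer for $N$ time slots, $m$ symbols, and lengths without a common factor. Positive entries hold for almost every process. Negative entries hold for every process.

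| Lengths | $m=2$ | $m\ge3$ |
|---|---|---|
| one | never | never |
| $a<b$ | only for $\{1,2\}$ | iff $N\ge\max\{a+b-1,\,2(a+b)-m-2\}$ |
| $a<b<c$ | iff $N\ge a+b+c-4$ | if $N\ge a+b+c-4$ |

Thus a binary stream, such as the error stream of a classifier, needs one more window length than a richer stream. We also settle the case of linear drift, which a statement about almost every process does not cover. Here uniqueness becomes a question in number theory.

Section 2 recalls the setup and earlier work. Section 3 gives a geometric model (3.1) and treats generic processes (3.2), linear drift (3.3) and continuous time (3.4). Section 4 discusses the consequences for reconstruction, and Section 5 concludes. All proofs are in Section 6.

## 2 Preliminary Notes: Sliding Windows and Reconstruction

We use the finite setting of [11, Section 4]. Let $\mathcal T=\{1,\dots,N\}$ and $\mathcal X=\{1,\dots,m\}$ with $N,m\ge2$. A *holistic distribution* is a distribution on $\mathcal X\times\mathcal T$. We write it as a matrix $\mathbf H$ with rows $\mathbf H_t=P_T(\{t\})\,\mathcal D_t$. By a *process* we mean such a matrix with positive entries. "Almost every" refers to Lebesgue measure on this simplex.

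**Definition 1 (Sliding Windows, Match, Identification).** Let $L\subset\{1,\dots,N\}$ be a non-empty set of lengths. Its *sliding windows* are the sets $W=\{t+1,\dots,t+h\}$ with $h\in L$ and $0\le t\le N-h$. Their *window distributions* are
$$\mathcal D_W=\frac1{P_T(W)}\sum_{s\in W}\mathbf H_s .$$
A *match* of a process is a holistic distribution that gives positive mass to every sliding window and has the same window distributions. We say that $L$ *identifies* the process if it has no match but itself.

If $P_T$ is known, the problem concerns moving sums and is classical. Two coprime lengths then suffice from $N=a+b-2$ on. This follows from the theorem of Fine and Wilf [8]: *a sequence of length at least $a+b-1$ with coprime periods $a$ and $b$ is constant.* Versions for three periods are given in [6]. The two-radius theorems [16, 1] are continuous relatives.

Unknown weights are recovered from averages in [3, 2, 11], in each case from a family closed under unions. The effect of the choice of windows on perceived drift is discussed in [9].

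Our problem turns out to concern *parallel redrawings* of a graph. For points in generic position, Whiteley characterized their uniqueness by counting conditions on all subgraphs [15]. In the plane these are Laman's conditions [12]. They can be tested on any given graph, but they do not by themselves give a threshold for a family of graphs, and they do not apply to special positions such as linear drift. To our knowledge, the thresholds below are also new as statements about rigidity.

## 3 Identifying a Process from Sliding Windows

### 3.1 A Geometric Model of Window Distributions

The *cumulative curve* of a process is $F(t)=\sum_{s\le t}\mathbf H_s\in\mathbb R^m$, for $0\le t\le N$. A window distribution records the direction of the chord $F(t+h)-F(t)$ and forgets its length.

**Definition 2 (Window Graph, Redrawing).** The *window graph* has vertices $0,\dots,N$ and an edge $\{t,t+h\}$ for every sliding window. For any $F:\{0,\dots,N\}\to\mathbb R^m$, a *redrawing* of $F$ is a map $G:\{0,\dots,N\}\to\mathbb R^m$ such that, on every edge,
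$$\big(G(t+h)-G(t)\big)\wedge\big(F(t+h)-F(t)\big)=0. \tag{1}$$
We denote the vector space of redrawings by $S_N(F)$.

Translations and multiples of a cumulative curve give $m+1$ dimensions of trivial redrawings. The remaining dimensions measure what the windows miss.

**Proposition 1.** *The matches of a process form a convex set of dimension $\delta=\dim S_N(F)-m-1$. Put*
$$\delta^*=\min_{F}\dim S_N(F)-m-1,$$
*with the minimum over all maps $F:\{0,\dots,N\}\to\mathbb R^m$. Then $\delta\ge\delta^*$ for every process, with equality for almost every process. Moreover,*
$$\delta^*\ge mN-1-(m-1)\sum_{h\in L}(N+1-h), \tag{2}$$
*and $\delta^*>0$ if $|L|=1$ or $\gcd L>1$.*

We call $\delta$ the *ambiguity*. If $\delta^*=0$, almost every process is identified. If $\delta^*>0$, none is.

### 3.2 The Number of Lengths and the Horizon

We begin with two lengths.

**Theorem 1.** *Let $L=\{a,b\}$ with $a<b$ coprime.*

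1. *If $m=2$, then $\delta^*=a+b-3$ for every $N\ge b$.*
2. *If $m\ge3$, then $\delta^*>0$ for $N<a+b-1$, and*
$$\delta^*=\max\{0,\;2(a+b)-m-2-N\}\qquad\text{for }N\ge a+b-1.$$

For a binary stream, a longer observation does not reduce the ambiguity at all. With a third length, each new slot removes one dimension.

**Theorem 2.** *Let $|L|\ge3$ and $\gcd L=1$. Let $a<b$ be the two smallest elements of $L$, and let $c$ be the largest. If $N\ge a+b+c-4$, then $\delta^*=0$ for every $m\ge2$. If $m=2$ and $L=\{a,b,c\}$, then*
$$\delta^*=\max\{0,\;a+b+c-4-N\}\qquad\text{for every }N\ge c.$$

Together these statements give a complete classification.

**Corollary 1.** *A set $L$ identifies almost every process on all sufficiently long horizons if and only if $\gcd L=1$ and one of the following holds:*

- $|L|\ge3$;
- $|L|=2$ *and* $m\ge3$;
- $L=\{1,2\}$.

*In all other cases it identifies no process on any horizon.*

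The failure of two lengths affects $\mathcal D_t$ as well as $P_T$. Suppose $a>1$ and $N\ge a+b-3$, and apply Theorem 2 to $\{1,a,b\}$. For almost every binary process, each other process matching it on $\{a,b\}$ must then differ from it in some $\mathcal D_t$.

In the plane, rotating a redrawing by a right angle gives an infinitesimal motion of a bar framework [15]. So Theorem 2 is also a Fine–Wilf theorem for rigidity. The graph on $n>c$ consecutive integers with steps $a<b<c$ is generically rigid in the plane exactly when $\gcd(a,b,c)=1$ and $n\ge a+b+c-3$.

### 3.3 Linear Drift

A binary process has *linear drift* if $P_T$ is uniform and $\mathcal D_t(\{1\})=\theta_0+\theta_1t$ with $\theta_1\ne0$. The observer does not know that the process has this form, so all matches are still allowed.

**Theorem 3.** *Let $L,a,b,c$ be as in Theorem 2, let $N\ge a+b+c-4$, and consider a process with linear drift.*

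1. *If $L$ contains an even number, then $L$ identifies the process.*
2. *Otherwise $\delta=1$. Every match has the same $\mathcal D_t$ and a time distribution proportional to $1+\varepsilon(-1)^t$ for some $\varepsilon$.*

The alternating solution is an instance of the known flexibility of bipartite frameworks on a conic [4]. The content of the theorem is that there are no other exceptions, whatever the lengths. This rests on the following arithmetic fact.

**Proposition 2.** *Let $a<b<c$ be positive integers. There are no $\zeta,y\in\mathbb C\setminus\{0\}$ with*
$$y(\zeta^h-1)=h(\zeta^h+1)\qquad\text{for }h=a,b,c. \tag{3}$$

Equivalently, $\tan(ax)/a$, $\tan(bx)/b$ and $\tan(cx)/c$ never take a common finite non-zero value. The case $a=1$ is the common-root problem for $\tan nx=n\tan x$ that Gutkin posed in connection with billiards [10]. For that equation, Cyr [7] excluded non-trivial solutions in $\pi\mathbb Q$. We need arbitrary $a$ and give a self-contained proof.

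### 3.4 Connection to the Continuous-Time Setup

Now let $\mathcal T=(0,\tau]$ and $m=2$. Let $L\subset(0,\tau]$ be a finite set of real lengths, with windows $(t,t+h]$ for $0\le t\le\tau-h$. A process is now a holistic distribution whose two densities are continuous and positive on $[0,\tau]$. Matches may be arbitrary distributions.

**Theorem 4.**

1. *If $|L|\le2$, or if $L=\{a,b,c\}$ and $\tau<a+b+c$, then no process is identified.*
2. *Let $L=\{a,b,c\}$ with $a<b<c$, and let $\tau\ge a+b+c$. Linear drift is identified if and only if there is no real $\omega\ne0$ for which the three vectors $(\sin\omega h,\;h\cos\omega h)$, $h\in L$, are parallel. This condition holds for almost every triple.*

## 4 Algorithmic Consequences

In [11], the process is reconstructed by alternating between $P_T$ and $\mathcal D_t$ in a least-squares objective. Let $\mathbf W$ be the incidence matrix of windows and slots, and let $\mathbf R$ contain the observed window distributions. In the variable $\mathbf H$, that objective is
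$$\big\|\mathbf W\mathbf H-\operatorname{diag}(\mathbf W\mathbf H\mathbf 1)\,\mathbf R\big\|_F^2,$$
a convex quadratic function. For exact data, it is strictly convex on the matrices with entry sum one precisely when $\delta=0$.

Hence, whenever a process is identified, one linear least-squares problem recovers it. Its solution depends smoothly on $\mathbf R$ near the true value. Below the sharp thresholds, no algorithm can single out the true process.

As an example, take the lengths $7$ and $24$.

- With known $P_T$, they require $29$ slots.
- With unknown $P_T$ and five symbols, they require $55$ slots.
- With unknown $P_T$ and two symbols, they leave at least $28$ dimensions undetermined on every horizon. Adding the length $12$ removes this ambiguity from $39$ slots on, for almost every process and for linear drift.

## 5 Concluding Remarks and Future Work

We classified the sets of sliding window lengths that determine a generic drifting process. We found the exact horizon for two lengths, and for three lengths in the binary case. We also determined which sets of three or more lengths identify linear drift on long horizons.

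For the remaining combinations of $L$ and $m$, Theorem 2 gives only an upper bound on the horizon. In continuous time we proved sufficiency for linear drift, and the generic case remains open. Finally, our results concern exact window distributions. We have not estimated how strongly sampling errors are amplified near the thresholds.

## References

1. C. A. Berenstein and R. Gay. A local version of the two-circles theorem. *Israel J. Math.* 55, 1986.
2. A. Billot, I. Gilboa, D. Samet, and D. Schmeidler. Probabilities as similarity-weighted frequencies. *Econometrica* 73, 2005.
3. E. D. Bolker. Functions resembling quotients of measures. *Trans. Amer. Math. Soc.* 124, 1966.
4. E. D. Bolker and B. Roth. When is a bipartite graph a rigid framework? *Pacific J. Math.* 90, 1980.
5. E. Bombieri and W. Gubler. *Heights in Diophantine Geometry.* Cambridge University Press, 2006.
6. M. G. Castelli, F. Mignosi, and A. Restivo. Fine and Wilf's theorem for three periods and a generalization of Sturmian words. *Theoret. Comput. Sci.* 218, 1999.
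7. V. Cyr. A number theoretic question arising in the geometry of plane curves and in billiard dynamics. *Proc. Amer. Math. Soc.* 140, 2012.
8. N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 1965.
9. B. Gower-Winter, M. Groen, and G. Krempl. The window dilemma: Why concept drift detection is ill-posed. arXiv:2602.06456, 2026.
10. E. Gutkin. Capillary floating and the billiard ball problem. arXiv:1012.2448, 2010.
11. F. Hinder, V. Vaquet, D. Komnick, and B. Hammer. An algorithm-centered approach to model streaming data. arXiv:2412.09118, 2024.
12. G. Laman. On graphs and rigidity of plane skeletal structures. *J. Engrg. Math.* 4, 1970.
13. J. C. Owen and S. C. Power. Infinite bar-joint frameworks, crystals and operator theory. *New York J. Math.* 17, 2011.
14. L. Schwartz. Théorie générale des fonctions moyenne-périodiques. *Ann. of Math.* 48, 1947.
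15. W. Whiteley. Some matroids from discrete applied geometry. *Contemp. Math.* 197, 1996.

## 6 Proofs

### 6.1 Proof of Proposition 1

Consider the affine space
$$\{G\in S_N(F):\ G(0)=0,\ \mathbf 1^\top G(N)=1\}.$$
It has codimension $m+1$ in $S_N(F)$, because the trivial redrawings already attain all values of $(G(0),\mathbf 1^\top G(N))$. The cumulative curves of matches are exactly its elements with non-negative increments and positive window masses. These form a convex set containing a neighbourhood of $F$. This gives the formula for $\delta$.

The coefficients of the linear system (1) are linear in the increments of $F$. Its rank is therefore maximal outside the zero set of a non-zero homogeneous polynomial in these increments. Such a zero set is null in the simplex. So $\delta\ge\delta^*$, with equality almost everywhere.

Each window imposes at most $m-1$ independent equations on $m(N+1)$ unknowns, which gives (2). In particular,
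$$\text{if there are at most $N$ windows, then }\delta^*\ge N-1>0. \tag{4}$$
This covers $|L|=1$.

If $d=\gcd L>1$, let $G$ equal a fixed non-zero vector on the multiples of $d$ and vanish elsewhere. This is a redrawing of every cumulative curve. It is non-trivial, since $G(0)=G(d)\ne G(1)$. ∎

### 6.2 Two Lemmas on Shift-Invariant Curves

By Proposition 1, an upper bound on $\delta^*$ needs only one curve, which need not come from a process. We use curves with a symmetry.

Call $F:\mathbb Z\to\mathbb R^2$ *shift-invariant* if no three of its points are collinear and $F(t+1)=AF(t)+f$ for an invertible matrix $A$ and a vector $f$. Examples are $(t,t^2)$ and $(t,q^t)$ with $0<q<1$. Let $S_{\mathbb Z}(F)$ be the space of solutions of (1) on all of $\mathbb Z$.

**Lemma 1.** *Let $F$ be shift-invariant and $|L|\ge2$. Let $a<b$ be the two smallest lengths and $c\ge b$ the largest. For $N\ge c$,*
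$$\dim S_N(F)\le a+b\qquad\text{and}\qquad \dim S_N(F)\le\max\{\dim S_{\mathbb Z}(F),\ a+b+c-1-N\}.$$

*Proof.* Let $d_n$ be the dimension of the space of solutions on a block of $n+1$ consecutive integers, using the edges inside the block. The substitution $G(t)\mapsto A^{-1}G(t+1)$ shows that $d_n$ does not depend on the position of the block.

A block of $b$ points contains only $b-a$ edges, all of length $a$. Their equations are independent, since each involves a new right endpoint. Thus $d_{b-1}=a+b$.

In a longer block, the last value $G(t)$ lies on two prescribed non-parallel lines through $G(t-a)$ and $G(t-b)$. It is therefore determined by the other values. The same holds for the first value. Hence, for $n\ge b-1$, both restriction maps from $n+2$ points to $n+1$ consecutive points are injective, and $d_{n+1}\le d_n$.

Suppose $d_{n+1}=d_n$ for some $n\ge c-1$. Both restrictions are then bijective. Every solution on $n+1$ points can thus be extended repeatedly in both directions, so that (1) holds on every block of $n+2$ points. Every edge lies in such a block, so $d_n\le\dim S_{\mathbb Z}(F)$.

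Starting from $d_{c-1}\le a+b$, the sequence $d_n$ therefore decreases strictly as long as it exceeds $\dim S_{\mathbb Z}(F)$. ∎

As is usual for periodic frameworks [13], we compute $S_{\mathbb Z}(F)$ from a polynomial matrix. Let $E$ denote the shift, $(Eu)(t)=u(t+1)$. The next lemma is standard.

**Lemma 2.** *Let $M(x)$ be a polynomial matrix with two columns, whose $2\times2$ minors are not all zero. The dimension of the kernel of $M(E)$ on pairs of sequences indexed by $\mathbb Z$ equals the number of non-zero roots, with multiplicity, of the greatest common divisor of these minors.*

*Proof.* Bring $M$ into Smith normal form over $\mathbb C[x,x^{-1}]$. The system becomes two scalar recurrences, and the product of their polynomials is the greatest common divisor. The solution space of a scalar recurrence on $\mathbb Z$ has dimension equal to its number of non-zero roots. For real $M$, the real and complex kernels have the same dimension. ∎

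### 6.3 Proof of Theorem 1

For $m=2$, inequality (2) gives $\delta^*\ge a+b-3$. Lemma 1 applied to $(t,t^2)$ gives the reverse inequality.

Let $m\ge3$. If $N<a+b-1$, there are $2(N+1)-a-b\le N$ windows and (4) applies. So assume $k=N+1-a-b\ge0$.

The vertices $0,\dots,a+b-1$ induce a single cycle $Z$, since their edges join $t$ to $t+a$ modulo $a+b$. Each later vertex is attached by two edges, which close a quadrilateral
$$t,\quad t+a,\quad t+a+b,\quad t+b\qquad(0\le t<k).$$
Thus the window graph is connected, and $Z$ and these quadrilaterals span its cycle space.

Up to translation, a redrawing is given by the factors $\alpha_t$ and $\beta_t$ by which it scales the edges $\{t,t+a\}$ and $\{t,t+b\}$. The only constraints are that the scaled edges close up around $Z$ and around each quadrilateral.

Since $m\ge3$, the vertices of each quadrilateral are affinely independent for almost every process. The quadrilateral at $t$ then closes if and only if
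$$\alpha_t=\beta_t=\alpha_{t+b}=\beta_{t+a}.$$
Together these conditions say that $\alpha$ has period $b$, that $\beta$ has period $a$, and that
$$\alpha_{t\bmod b}=\beta_{t\bmod a}\qquad(0\le t<k). \tag{5}$$
The remaining $a+b$ unknowns are the factors on the edges of $Z$.

Regard the equations (5) as edges of an auxiliary graph on these unknowns. For $k=a+b-1$, the Fine–Wilf theorem forces all unknowns to be equal. So the first $a+b-1$ auxiliary edges form a spanning tree. For general $k$, it follows that (5) divides the edges of $Z$ into exactly
$$r=\max\{1,\ a+b-k\}$$
classes, with one free factor $\lambda_i$ per class.

Orient $Z$, and let $w_i$ be the sum of the oriented edge vectors of $F$ in class $i$. The last constraint is $\sum_i\lambda_iw_i=0$. Hence
$$\delta=r-1-\operatorname{rank}(w_1,\dots,w_r).$$
As $F$ ranges over all maps, the edge vectors of $Z$ are arbitrary apart from having sum zero. The same is then true of the $w_i$. Their rank is therefore $\min\{m,r-1\}$ for almost every process. This gives
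$$\delta^*=\max\{0,r-1-m\}=\max\{0,\,2(a+b)-m-2-N\}.\qquad∎$$

### 6.4 Proof of Theorem 2 and Corollary 1

**Lemma 3.** *Let $|L|\ge3$ and $\gcd L=1$. For all sufficiently small $q>0$, the curve $F(t)=(t,q^t)$ has $\dim S_{\mathbb Z}(F)=3$.*

*Proof.* Write $G(t)=(u(t),q^tz(t))$. Then (1) reads
$$h\big((qE)^h-1\big)z+(1-q^h)(E^h-1)u=0\qquad(h\in L).$$
Put $[h]_x=1+x+\dots+x^{h-1}$. The minor for two lengths $g<h$ is $(qx-1)(x-1)^2R_{g,h}(x,q)$, where
$$R_{g,h}(x,q)=\frac{g(1-q^h)[g]_{qx}[h]_x-h(1-q^g)[h]_{qx}[g]_x}{x-1}.$$
The numerator vanishes at $x=1$, so $R_{g,h}$ is a polynomial in $x$ and $q$. By Lemma 2, it suffices to show that the $R_{g,h}(\cdot,q)$ have no common root for small $q$.

Suppose they have common roots $x_n$ along a sequence $q_n\to0$. We pass to subsequences freely.

*Case 1: $x_n\to x\in\mathbb C$.* Then $R_{g,h}(x,0)=0$ for all $g<h$ in $L$. Since $R_{g,h}(1,0)=gh(h-g)/2$, we have $x\ne1$. Moreover $[h]_x/h$ is independent of $h$, so for some $\kappa\in\mathbb C$,
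$$x^h=1+\kappa h\qquad(h\in L).$$
Here $x\ne0$ because the lengths are distinct, and $\kappa\ne0$ because $\gcd L=1$.

The real function $s\mapsto|x|^{2s}-|1+\kappa s|^2$ vanishes at $0,a,b,c$. By Rolle's theorem its third derivative has a zero, which forces $|x|=1$. The function is then a polynomial of degree exactly two with four zeros, a contradiction.

*Case 2: $|x_n|\to\infty$.* Put $y_n=q_nx_n$. The equations give
$$[g]_{y_n}=\big(h/g+o(1)\big)\,x_n^{\,g-h}\,[h]_{y_n}\qquad(g<h\text{ in }L). \tag{6}$$
If $|y_n|\to\infty$, this yields $q_n^{\,g-h}\to h/g$, which is false. So we may assume $y_n\to y\in\mathbb C$. Taking $h=c$ in (6) gives $[a]_y=[b]_y=0$. Thus $y\ne1$ and $y^a=y^b=1$.

If $y_n\ne y$ infinitely often, then $[a]_{y_n}/[b]_{y_n}\to a/b$ along those $n$. But by (6) this ratio tends to zero. Hence $y_n=y$ for large $n$. Now (6) with $g=a$ gives $y^h=1$ for every $h\in L$, contradicting $\gcd L=1$. ∎

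*Proof of Theorem 2.* For $m=2$, Lemmas 1 and 3 give
$$\delta^*\le\max\{0,\ a+b+c-4-N\}.$$
For $L=\{a,b,c\}$, inequality (2) gives $\delta^*\ge a+b+c-4-N$, so equality holds.

Let $m\ge3$ and $N\ge a+b+c-4$. The planar curve of Lemma 3 has a three-dimensional space of redrawings. So the window graph is connected, as two components could be translated independently. Pad this curve with $m-2$ zero coordinates. The extra coordinates of a redrawing do not change along edges, so they are constant. The dimension is therefore $3+(m-2)=m+1$, and $\delta^*=0$. ∎

Corollary 1 follows by combining Proposition 1 with Theorems 1 and 2.

### 6.5 Proof of Proposition 2

We first show that every conjugate of $\zeta$ lies on the unit circle. It will follow that some prime occurs in the denominator of $\zeta$. That prime then divides an explicit integer to an impossibly high power.

**Lemma 4.** *Let $0<a<b<c$ be real. Suppose $s\in\mathbb C$ and $y\in\mathbb C\setminus\{0\}$ satisfy $y(e^{sh}-1)=h(e^{sh}+1)$ for $h=a,b,c$. Then $\operatorname{Re}s=0$.*

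*Proof.* The equations give $y\ne\pm h$ and $e^{sh}=(y+h)/(y-h)$. Put $\sigma=\operatorname{Re}s$. Taking absolute values yields
$$\tanh(\sigma h)=\frac{2h\operatorname{Re}y}{|y|^2+h^2}.$$
Suppose $\sigma\ne0$. Replacing $(s,y)$ by $(-s,-y)$ if necessary, we may assume $\sigma>0$, and then $\operatorname{Re}y>0$. The partial fraction expansion of $\coth$ gives
$$|y|^2+h^2=2\operatorname{Re}y\cdot h\coth(\sigma h)=2\operatorname{Re}y\left(\frac1\sigma+\sum_{j\ge1}\frac{2\sigma h^2}{\sigma^2h^2+\pi^2j^2}\right).$$
As functions of $h^2$, the left side is affine and the right side is strictly concave. They cannot agree at three points. ∎

For $g<h$ define
$$\begin{aligned}Q_{g,h}(x)&=h(x^g-1)(x^h+1)-g(x^h-1)(x^g+1)\\&=(h-g)(x^{g+h}-1)-(h+g)(x^h-x^g).\end{aligned}$$

*Proof of Proposition 2.* Suppose (3) holds. Dividing $a,b,c,y$ by $\gcd(a,b,c)$ and raising $\zeta$ to that power, we may assume $\gcd(a,b,c)=1$.

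For $h=a,b,c$ we have $\zeta^h\ne\pm1$ and $\zeta^h=(y+h)/(y-h)$. Hence $\mathbb Q(\zeta)=\mathbb Q(y)$. Eliminating $y$ gives $Q_{g,h}(\zeta)=0$, that is,
$$(h-g)(\zeta^{g+h}-1)=(h+g)\,\zeta^g(\zeta^{h-g}-1)\qquad(g<h\text{ in }\{a,b,c\}). \tag{7}$$
In particular $\zeta$ is algebraic. Below, $v$ denotes a $p$-adic valuation with $v(p)=1$.

*Step 1: $\zeta$ is not a root of unity.* Neither side of (7) vanishes, since otherwise $\zeta^{2g}=1$. Every root of unity $\xi\ne1$ satisfies $0\le v(\xi-1)\le1/(p-1)$.

If $\zeta$ were a root of unity, the rational number $(h+g)/(h-g)>1$ would therefore have valuation zero at all odd primes, and valuation at most one at $2$. It would equal $2$, so $h=3g$. Applied to the pairs $(a,b)$ and $(a,c)$, this gives $b=c$, a contradiction.

*Step 2: a prime in the denominator.* Each conjugate of $\zeta$ is again part of a solution of (3), so it has modulus one by Lemma 4. By Kronecker's theorem (see [5]), an algebraic integer with this property is a root of unity. Thus $\zeta$ is not an algebraic integer.

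Choose a prime $p$ and an embedding into $\overline{\mathbb Q}_p$ with $v(\zeta)=-\rho<0$. Let $n$ be the degree of $\mathbb Q_p(\zeta)=\mathbb Q_p(y)$ over $\mathbb Q_p$. The norm of $\zeta$ has integer valuation $-n\rho$, so
$$n\rho\ge1. \tag{8}$$
Taking valuations in (7) gives
$$v(h-g)-v(h+g)=g\rho .$$
In particular $a\rho$ and $b\rho$ are integers. Write $a=da'$ and $b=db'$ with $d=\gcd(a,b)$. Then $d\rho$ is a positive integer. The pairs $(a,b)$ and $(b,c)$ now give
$$v(b'-a')\ge a'+v(b'+a')\qquad\text{and}\qquad c>c-b\ge p^{b'}. \tag{9}$$

*Step 3: an integer divisible by $p^c$.* Since $(\zeta^a)^{b'}=(\zeta^b)^{a'}$, the number $y$ is a root of
$$\Phi(Y)=(Y+a)^{b'}(Y-b)^{a'}-(Y-a)^{b'}(Y+b)^{a'}\in\mathbb Z[Y].$$
The function $h\mapsto\frac1h\log\frac{c+h}{c-h}$ is strictly increasing on $(0,c)$, as its power series shows. Therefore $\Phi(c)\ne0$. Both products in $\Phi(c)$ are positive. Since $ab'=ba'$, the inequality of arithmetic and geometric means bounds each by $c^{a'+b'}$. Hence
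$$0<|\Phi(c)|<c^{a'+b'}.$$

On the other hand, $y-c=2c/(\zeta^c-1)$, so $v(y-c)\ge c\rho>0$. Thus $y$ is integral over $\mathbb Z_p$. Its monic minimal polynomial $\mu$ has degree $n$ and divides $\Phi$ in $\mathbb Z_p[Y]$. Conjugates over $\mathbb Q_p$ have equal valuations, so (8) gives
$$v(\Phi(c))\ge v(\mu(c))=n\,v(c-y)\ge nc\rho\ge c.$$
We conclude that $p^c<c^{a'+b'}$, that is, $c/\log_pc<a'+b'$.

*Step 4: the contradiction.* By (9), $c>p^{b'}\ge4$. The function $x/\log_px$ is increasing for $x\ge4$, so
$$p^{b'}<b'(a'+b')<2b'^2. \tag{10}$$
We have $3^j>2j^2$ for all $j\ge1$, and $2^j>2j^2$ for $j\ge7$. Hence $p=2$ and $b'\le6$.

By (9), $b'-a'$ is even. Then $b'+a'$ is even too, and (9) shows that $2^{a'+1}$ divides $b'-a'$. The only possibility is $(a',b')=(1,5)$. In that case (10) asserts $32<30$. ∎

### 6.6 Proof of Theorem 3

After an invertible linear change of coordinates, the cumulative curve is $F(t)=(t,t^2)$. For $G=(u,w)$, condition (1) reads
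$$w(t+h)-w(t)=(2t+h)\big(u(t+h)-u(t)\big).$$
With $z(t)=2tu(t)-w(t)$, this becomes
$$(E^h-1)z=h(E^h+1)u\qquad(h\in L). \tag{11}$$
Up to sign, the minors of this system are the $Q_{g,h}$. Each has a zero of order exactly three at $1$, since
$$Q_{g,h}(e^{2s})=2e^{(g+h)s}\big[(h-g)\sinh((h+g)s)-(h+g)\sinh((h-g)s)\big]. \tag{12}$$

Let $\zeta\ne0$ be a common root of the minors. Then some $(z_0,u_0)\ne0$ satisfies
$$z_0(\zeta^h-1)=u_0h(\zeta^h+1)\qquad(h\in L).$$
Proposition 2 excludes $z_0u_0\ne0$. If $u_0=0$, then $\zeta^h=1$ for all $h\in L$, so $\zeta=1$. If $z_0=0$, then $\zeta^h=-1$ for all $h\in L$, so $\zeta=-1$ and all lengths are odd. For odd $g,h$, the number $-1$ is indeed a root of $Q_{g,h}$. It is simple, because $Q_{g,h}'(-1)=-2(h^2-g^2)$.

By Lemma 2, $\dim S_{\mathbb Z}(F)$ equals $3$ if some length is even, and $4$ otherwise. Lemma 1 gives $\delta=0$ in the first case and $\delta\le1$ in the second.

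Suppose all lengths are odd. The weights $1+\varepsilon(-1)^t$ are symmetric about the middle slot of every window. They therefore leave the window means of the affine function $\mathcal D_t$ unchanged. For $|\varepsilon|<1$, the resulting processes form an open segment of matches with both endpoints on the boundary of the simplex. Since $\delta\le1$, every match lies in its closure. ∎

### 6.7 Proof of Theorem 4

Cumulative curves and redrawings are defined as before, now on $[0,\tau]$. If $G$ is a non-trivial $C^1$ redrawing, then $F+\varepsilon G$ gives a different matching process for small $\varepsilon\neq0$, after translation and normalization.

*Part 1.* In both cases $\sum_{h\in L}(\tau-h)<2\tau$. The group generated by $L$ is free abelian of finite rank. For any $\eta>0$, a large box $B$ in this group satisfies $|B\cup(B-h)|\le(1+\eta)|B|$ for all $h\in L$.

For $t\in\mathbb R$, let $V_t=(t+B)\cap[0,\tau]$, and let $\ell(t)$ count the windows with an endpoint in $V_t$. For small $\eta$,
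$$\int\ell(t)\,dt\le(1+\eta)|B|\sum_{h\in L}(\tau-h)<2|B|\tau=2\int|V_t|\,dt.$$
Put $B^+=B\cup(B+L)\cup(B-L)$. Both counts are piecewise constant. So there is an open interval $J$ on which $\ell(t)<2|V_t|$ and $t+B^+$ avoids $0$ and $\tau$.

For $t\in J$, the redrawings supported on $V_t$ form the kernel of a matrix with more columns than rows. This matrix is $C^1$ in $t$. Shrink $J$ so that its rank is constant and its kernel contains a nowhere-zero $C^1$ vector $(k_\gamma(t))_\gamma$, indexed by the $\gamma\in B$ with $t+\gamma\in V_t$. Shrink $J$ again so that the intervals $J+\gamma$, $\gamma\in B^+$, are disjoint.

Take a non-zero smooth function $\varphi$ with compact support in $J$. Set $G(t+\gamma)=\varphi(t)k_\gamma(t)$ for $t\in J$, and $G=0$ elsewhere. This is a non-zero $C^1$ redrawing. It vanishes at $0$ and $\tau$, so it is non-trivial.

*Part 2.* The substitution of Section 6.6 again gives (11), where $E^h$ is now translation by $h$. Read $x^h$ as $e^{sh}$, so that the $Q_{g,h}$ become entire functions of $s$. By (12), they vanish to order exactly three at $s=0$.

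At a common zero $s$, some $(z_0,u_0)\ne0$ satisfies $z_0(e^{sh}-1)=u_0h(e^{sh}+1)$ for all $h\in L$. Then $s$ is purely imaginary. This is immediate if $z_0u_0=0$, and follows from Lemma 4 otherwise. For $s=2i\omega$, the rows of the system are
$$2e^{i\omega h}\,(i\sin\omega h,\ -h\cos\omega h).$$
Thus a common zero $s\ne0$ exists exactly when the three vectors in the theorem are parallel for some $\omega\ne0$. In that case, the real or imaginary part of $(z_0,u_0)e^{st}$ gives a smooth non-trivial redrawing, and the process is not identified.

Now suppose that $s=0$ is the only common zero, and let $(u,z)$ come from a match. The two equations
$$z(t)-hu(t)=z(t-h)+hu(t-h)\qquad(h=a,b) \tag{13}$$
determine $(u,z)(t)$ from earlier values. The analogous equations do so from later values. Hence $(u,z)$ extends to a locally bounded measurable pair on $\mathbb R$ that satisfies (11) for $h=a,b$.

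Eliminating one function at a time shows that $Q_{a,b}(E)$ annihilates $u$ and $z$. It therefore also annihilates
$$r=(E^c-1)z-c(E^c+1)u.$$
This function vanishes on $[0,\tau-c]\supset[0,a+b]$. The recurrence $Q_{a,b}(E)r=0$ has span $a+b$ and non-zero extreme coefficients, so $r$ vanishes everywhere. Thus (11) holds on $\mathbb R$ for all three lengths, and all $Q_{g,h}(E)$ annihilate $u$ and $z$.

Schwartz's theorem [14] states that every closed translation-invariant subspace of $C(\mathbb R)$ is the closed span of the functions $t^je^{st}$ it contains. For the common kernel of the $Q_{g,h}(E)$, these functions are $1,t,t^2$. By mollification, $u$ and $z$ agree almost everywhere with polynomials of degree at most two.

For such polynomials, (11) becomes $(E^h+1)(u-z'/2)=0$, so $u=z'/2$. These solutions are exactly the trivial redrawings. The cumulative curve of the match thus agrees with a trivial redrawing almost everywhere. It does so on all of $[0,\tau)$ by right-continuity, and at $\tau$ by (13). Normalization shows that it equals $F$.

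Finally, fix $a<b$. Only countably many $\omega\ne0$ make the first two vectors parallel. For each of them, the condition on $c$ is
$$c\cos(\omega c)\sin(\omega a)=a\cos(\omega a)\sin(\omega c).$$
This is a non-trivial analytic equation, so it has only countably many solutions. By Fubini's theorem, the exceptional triples form a null set. ∎
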